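# Decision Trees: How Many Examples Practical Algorithms Need to Build Small Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study impurity-based decision tree algorithms, such as CART, with any strictly concave impurity function and uniformly distributed noise-free examples. Fiat and Pechyony showed that about $2^{9h}$ examples yield a tree of minimal size for a boolean linear threshold function or a read-once DNF of height $h$. We determine how far this exponent can be lowered. It is 2 for threshold functions and 1 for read-once DNF.

For threshold functions we also find the trade-off between the two exponents. Fix $1<a<2$, let $h$ be large, and allow at most $2^h$ attributes. Given $2^{ah}$ examples, the algorithms identify the function exactly with high probability, but in the worst case their tree exceeds the minimal size by a factor of $1+\Theta\big(\frac{2-a}{a-1}\big)$. Given $h^32^h$ examples the factor can be $\Omega(\sqrt h)$. Finally, for both classes and any number $m$ of examples, the tree exceeds the minimal size, with high probability, by at most a factor polylogarithmic in $m$ and the number of attributes.

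## 1 Introduction

Decision trees are valued because people can read them, and this advantage disappears as they grow. CART [4] and C4.5 [9] make no explicit attempt to find a small tree. They repeatedly split on the attribute whose purity gain, estimated from the examples, is largest. Nevertheless, Fiat and Pechyony [6] proved that for boolean linear threshold functions (LTFs) and read-once DNF, under the uniform distribution, this rule finds a smallest tree representing the function. Their bound is $O(2^{9h}\ln^2\frac1\delta)$ examples, where $h$ is the minimal height of such a tree and $\delta$ is the failure probability. They left open what happens with few examples.

We show that for LTFs a small tree costs many more examples than a correct one. About $2^h$ examples make the tree correct. Its worst-case size then improves gradually, and becomes minimal only at about $4^h$ examples.

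Let $T$ be the tree built from $m$ uniform noise-free examples of a nonconstant function $f$ on $n$ attributes, using any strictly concave impurity function and any tie-breaking. Let $|T|$ be its number of inner nodes, and let $\mathrm{opt}(f)$ be the least such number for a tree representing $f$. Write
$$m=2^{h+L}.$$
Below, $0<\delta\le\frac12$, $\log$ is to base 2, and $c$, $C$, $h_0$ are positive absolute constants. We prove four theorems.

**Theorem 1** *Let $f$ be an LTF or a read-once DNF of height $h$, and let $L>\lambda:=\log\big(Ch^3(h+\ln\frac n\delta)\big)$. With probability at least $1-\delta$, $T$ represents $f$, has height $h$, and satisfies the following.*

1. *If $f$ is a read-once DNF, then $|T|=\mathrm{opt}(f)$.*
2. *If $f$ is an LTF and $L\le h$, then $|T|\le\frac{h}{L-\lambda}\,\mathrm{opt}(f)$.*

Our main result is that the loss in part 2 really occurs.

**Theorem 2** *Let $h\ge h_0$, $h\le n\le2^h$ and $3\log h\le L\le h-32\log h$. There is an LTF $f$ of height $h$ such that, with probability at least $0.99$, $T$ represents $f$ and*
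$$|T|\ge\Big(1+c\cdot\min\Big\{\sqrt h,\ \frac{h-L}{L}\Big\}\Big)\,\mathrm{opt}(f).$$

**Theorem 3** *For every LTF $f$ of height $h$, if $m\ge C4^h\ln\frac n\delta$, then with probability at least $1-\delta$, $T$ is a minimal size tree representing $f$. Conversely, for all $n\ge h\ge h_0$ there is an LTF of height $h$ for which, whatever $m$ is, $T$ fails to be such a tree with probability at least $c\,e^{-384m/4^h}$.*

**Theorem 4** *Let $f$ be an LTF or a read-once DNF and let $m\ge2$. With probability at least $1-\delta$,*
$$|T|=O\big(\log^6m\cdot\log^2\tfrac n\delta\big)\cdot\mathrm{opt}(f),$$
*the height of $T$ is $O(\log m\cdot\log\frac n\delta)$, and its generalization error is $O\big(\log^6m\cdot\log^3\frac n\delta\big)\cdot\mathrm{opt}(f)/m$.*

For $n\le2^h$, $\delta=\frac12$ and large $h$ we have $\lambda\le5\log h$. So Theorems 1 and 2 determine the worst-case relative excess $|T|/\mathrm{opt}(f)-1$ up to an absolute constant whenever $\sqrt h\le L\le h-32\log h$. Taking $L=(a-1)h$ gives the formula in the abstract. The exponent 1 in Theorem 1 is optimal as well, because $2^{h-1}$ examples of a conjunction of $h$ attributes are all negative with probability at least $\frac12$. Fig. 1 collects the bounds.

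| Number of examples | Boolean LTF | Read-once DNF |
|---|---|---|
| any $m\ge2$ (the tree may err) | at most $\mathrm{polylog}(mn)$ | at most $\mathrm{polylog}(mn)$ |
| $2^{h+L}$, $\ 10\log h\le L\le\sqrt h$ | $\Omega(\sqrt h)$ and $O(h/L)$ | $1$ |
| $2^{h+L}$, $\ \sqrt h\le L\le h-32\log h$ | $1+\Theta\big(\frac{h-L}{L}\big)$ | $1$ |
| at least $C4^h\ln(2n)$ | $1$ | $1$ |

**Fig. 1.** Worst-case ratio $|T|/\mathrm{opt}(f)$ for large $h$, $n\le2^h$ and $\delta=\frac12$.

### 1.1 Previous Work

The closest work is [6]. It shows that, for our two classes, splitting on a most influential attribute gives a minimal tree. It then takes enough examples to imitate this rule exactly, for three particular impurity functions. Its bound does not display the dependence on $n$. We know of no earlier lower bound on the number of examples these algorithms need to make a correct tree small.

Kearns and Mansour [7] analyzed impurity-based algorithms as boosting algorithms. Blanc, Lange and Tan [2] showed that for general monotone functions of tree size $s$ the greedy tree can have size $2^{\Omega(s)}$, while error $\epsilon$ is reached at size $s^{O(\sqrt{\log s}/\epsilon)}$. Like them, we use the inequality of O'Donnell *et al.* [8] to find an influential attribute. Blanc *et al.* [1] gave finite-sample guarantees for monotone functions, with trees of quasi-polynomial size. Brutzkus, Daniely and Malach [5] proved optimality at every size for conjunctions and for two-term read-once DNF, assuming exact probabilities.

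Syrgkanis and Zampetakis [10] and Tan, Klusowski and Balasubramanian [11] bounded the error of CART for functions of $h$ binary attributes. Under conditions on the strength of the signal, their bounds scale as $2^h\log n$. The assertion in Theorem 1 that $T$ represents $f$ is in the same spirit. The lower bounds of [11] show that CART confuses relevant and irrelevant attributes, by coupling a path of the tree with random splits. Our proof of Theorem 2 also exhibits a path whose splits come in random order. However, in our example every split is relevant and the error is zero.

### 1.2 Structure of the Paper

Section 2 contains definitions. Section 3 bounds the size of trees whose splits have nearly maximal influence. Theorems 1, 2, 3 and 4 are proved in Sections 4, 5, 6 and 7 respectively. Section 8 lists open problems. Two proofs are deferred to the appendices.

## 2 Background

We identify a node $s$ with the restriction that leads to it. The restricted function is $f_s$, and the attributes not fixed by $s$ are *free*. Let $p(s)=\Pr[f_s=1]$ and $\mu(s)=\min\{p(s),1-p(s)\}$. The *influence* $I_s(i)$ is the probability that flipping $x_i$ changes $f_s$, and $I_s^*=\max_iI_s(i)$. At the root we write $I(i)$. The son obtained by setting a free $x_i$ to $b$ is $s_b(i)$.

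Let $\hat p(s)$ be the fraction of positive examples among those reaching $s$. Let $\hat\pi_b(i)$ be the fraction of them with $x_i=b$. For a strictly concave $\phi:[0,1]\to\mathbb R$, the estimated purity gain is
$$\widehat{PG}(s,i)=\phi(\hat p(s))-\sum_{b\in\{0,1\}}\hat\pi_b(i)\,\phi\big(\hat p(s_b(i))\big).$$
The Gini index, the entropy and the index of [7] are all strictly concave. Fig. 2 shows the algorithm. As in [6], C4.5 is modelled by the entropy gain, without normalization.

> **Grow**$(s)$
> 1. If the examples reaching $s$ have a common label, make $s$ a leaf with this label and return.
> 2. Among the attributes taking both values on these examples, split on an $x_i$ maximizing $\widehat{PG}(s,i)$.
> 3. Run **Grow**$(s_0(i))$ and **Grow**$(s_1(i))$.

**Fig. 2.** The impurity-based algorithm.

An LTF has the form $f(x)=[\sum_iw_ix_i\ge\theta]$ with $x\in\{0,1\}^n$. A DNF is *read-once* if no attribute occurs in it twice. After negating and renaming attributes, we may assume that $f$ is monotone and, for an LTF, that $w_1\ge\dots\ge w_n\ge0$. For a free $x_i$, monotonicity gives
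$$p(s_1(i))=p(s)+\tfrac12I_s(i),\qquad p(s_0(i))=p(s)-\tfrac12I_s(i).\tag{1}$$
For an LTF and $i<j$, changing $(x_i,x_j)$ from $(0,1)$ to $(1,0)$ cannot decrease $f$. Hence, as in [6, Lemma 7],
$$I_s(i)\ge I_s(j)\quad\text{if } i<j\text{ and both attributes are free.}\tag{2}$$

The *height* $h$ of $f$ is the minimal height of a tree representing it. In both classes $h$ equals the number of relevant attributes, because an adversary can keep all free relevant attributes influential. For an LTF it answers so that the last of them stays influential, and (2) does the rest. For a read-once DNF it answers 1, except on the last free attribute of a term.

O'Donnell *et al.* [8] proved that a nonconstant function with mean $p$, represented by a tree with $k$ leaves, has an attribute of influence at least $4p(1-p)/\log k$. Since $\mathrm{opt}(f_s)\le\mathrm{opt}(f)<2^h$, this gives
$$I_s^*\ge\frac{2\mu(s)}{\log(\mathrm{opt}(f)+1)}\ge\frac{2\mu(s)}h.\tag{3}$$

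## 3 Building Decision Trees Using Approximate Influence

A tree is *$\epsilon$-greedy* if it represents $f$ and, at every inner node $s$, the function $f_s$ is nonconstant and the splitting attribute $x_j$ satisfies $I_s^*\le(1+\epsilon)I_s(j)$. Such a tree tests only relevant attributes, so its height is $h$. In the rest of this section $f$ is an LTF.

### 3.1 The Cost of One Split

The *ordered tree* $\mathrm{Ord}(f)$ tests the attributes in the order $x_1,x_2,\dots$ and stops as soon as the function is constant. The tree $\mathrm{Ord}_j(f)$ tests $x_j$ first and continues with the ordered trees of the two restrictions.

For a concave $\psi:[0,1]\to[0,1]$ with $\psi(0)=\psi(1)=0$, define the *weight* of a tree $U$ as
$$|U|_\psi=\sum_{s\text{ inner}}\psi(p(s)).$$
If $\psi$ is the indicator of $(0,1)$, the weight counts the nonconstant inner nodes. We regard $a\in\{0,1\}^{i}$ as a restriction of $x_1,\dots,x_i$, and put
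$$G_a(j)=\psi\big(p(a)-\tfrac12I_a(j)\big)+\psi\big(p(a)+\tfrac12I_a(j)\big).$$

**Lemma 1** *We have*
$$|\mathrm{Ord}_j(f)|_\psi-|\mathrm{Ord}(f)|_\psi=\sum_{i<j}\ \sum_{a\in\{0,1\}^{i-1}}\big(G_a(j)-G_a(i)\big),\tag{4}$$
*and every term on the right is nonnegative. In particular $|\mathrm{Ord}(f)|=\mathrm{opt}(f)$.*

**Proof** Constant nodes have weight zero, so we may continue both trees to depth $n$. At depth 0 and at depths $i\ge j$ the two trees then have the same restrictions. At a depth $1\le i<j$ both fix $x_1,\dots,x_{i-1}$. In addition one fixes $x_j$ and the other fixes $x_i$. Together with (1) this gives (4). The terms are nonnegative by (2) and concavity.

By induction on $n$, a tree representing $f$ with $x_j$ at its root has size at least $|\mathrm{Ord}_j(f)|$, which is at least $|\mathrm{Ord}(f)|$. $\square$

The last assertion is [6, Lemma 6]. Identity (4) also measures the loss from a wrong split, and we use it for both upper and lower bounds.

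### 3.2 The Cost of Many Splits

Size is not a continuous function of the probabilities $p(s)$, so a nearly optimal split may still be costly. We therefore discount the nodes that are almost pure. The discounted size turns out to be stable, and it accounts for a fixed fraction of the true size.

**Lemma 2** *Let $U$ be an $\epsilon$-greedy tree for an LTF $f$ of height $h$.*

1. *If $\epsilon=0$, then $|U|=\mathrm{opt}(f)$.*
2. *If $\epsilon\le2^{-q}h^{-2}$ for an integer $3\le q\le h+1$, then $|U|\le\frac h{q-2}\,\mathrm{opt}(f)$.*

**Proof** Let $x_j$ be tested at the root. For $i<j$, the numbers $I_a(i)-I_a(j)$ with $a\in\{0,1\}^{i-1}$ are nonnegative. Their average is $I(i)-I(j)\le\epsilon I(j)$. If $\epsilon=0$ they all vanish, so (4) is zero. Part 1, which is due to [6], follows by induction.

For part 2 take $\psi(p)=\min\{1,2^qp,2^q(1-p)\}$. This function is $2^q$-Lipschitz. By (1) we also have $I_a(j)\le2\mu(a)\le\psi(p(a))$. Therefore (4) is at most
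$$2^q\sum_{i<j}2^{i-1}\epsilon I(j)\ \le\ h^{-2}\,2^{j-1}I(j)\ =\ h^{-2}\!\!\sum_{a\in\{0,1\}^{j-1}}\!\!I_a(j)\ \le\ h^{-2}\,|\mathrm{Ord}(f)|_\psi .$$
The same estimate applies to $f_s$ at each inner node $s$. Induction on the height of subtrees gives
$$|U|_\psi\le(1+h^{-2})^h\,|\mathrm{Ord}(f)|_\psi\le\frac h{h-1}\,\mathrm{opt}(f).\tag{5}$$

It remains to compare $|U|$ with $|U|_\psi$. Call an inner node *low* if $p(s)\le\frac12$ and *high* otherwise. Link each low node to its 1-son if that son is also low. This partitions the low nodes into paths, each with at most $h$ nodes.

Consider the 1-son of the last node of such a path. It is not low, and by (1) it is not a negative leaf, so its value of $p$ exceeds $\frac12$. Passing to a parent at worst halves $p$. Thus the $i$-th node from the end of the path has $2^{-i-1}\le p\le\frac12$, and it has weight 1 if $i\le q-1$. A path with $k$ nodes therefore has weight at least $\min\{k,q-1\}\ge k(q-1)/h$.

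High nodes are treated in the same way, using 0-sons and $1-p$. Hence $|U|\le\frac h{q-1}|U|_\psi$. Combine this with (5), and note that $\frac{h}{(q-1)(h-1)}\le\frac1{q-2}$ for $q\le h+1$. $\square$

## 4 Near-Optimality of Approximate Purity Gain

The next lemma is our only use of the impurity function. It is a sample version of the concavity argument in [6, Lemma 11].

**Lemma 3** *If $\hat p(s_0(j))$ and $\hat p(s_1(j))$ both lie strictly between $\hat p(s_0(i))$ and $\hat p(s_1(i))$, then $\widehat{PG}(s,i)>\widehat{PG}(s,j)$.*

**Proof** Let $A$ be the affine function agreeing with $\phi$ at the two estimates for $x_i$. For each attribute, the $\hat\pi$-weighted mean of its two estimates is $\hat p(s)$. So $\widehat{PG}(s,i)=\phi(\hat p(s))-A(\hat p(s))$. Strict concavity gives $\phi>A$ at both estimates for $x_j$, and hence $\widehat{PG}(s,j)<\phi(\hat p(s))-A(\hat p(s))$. $\square$

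Let $\mathcal R$ be a family of restrictions. For each member consider three counts: the positive examples, the negative examples and all examples reaching it. The sample is *$\Lambda$-typical for $\mathcal R$* if every such count $X$ satisfies
$$|X-\mathbb EX|\le\sqrt{2\Lambda\,\mathbb EX}+\Lambda.$$
By Bernstein's inequality, this fails with probability at most $6|\mathcal R|e^{-\Lambda}$. For a node $s$ of depth $d$, let $M(s)=m2^{-d}$ be the expected number of examples reaching it.

**Lemma 4** *Suppose the sample is $\Lambda$-typical for $s$ and all its possible sons, and $\mu(s)M(s)\ge100\Lambda$. Then the algorithm, on reaching $s$, splits on an attribute $x_j$ with*
$$I_s^*-I_s(j)\le100\sqrt{\mu(s)\Lambda/M(s)}.$$

**Proof** See Appendix A.

Let $K=2^L=m/2^h$. Let $\mathcal R^*$ consist of the restrictions that fix any relevant attributes and at most one irrelevant attribute. Then $|\mathcal R^*|\le3^h(2n+1)$. Lemma 4 by itself gives a relative error proportional to $K^{-1/2}$. Integrality of the influences improves this to $K^{-1}$.

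**Lemma 5** *If the sample is $\Lambda$-typical for $\mathcal R^*$ and $\epsilon:=10^4h\Lambda/K\le1$, then $T$ is $\epsilon$-greedy.*

**Proof** We argue from the root down. Let $s$ be a node of $T$ that fixes only relevant attributes and leaves $k$ of them free. Every node of $T$ receives an example, so if $f_s$ is constant then $s$ is a correctly labelled leaf.

Otherwise $\mu(s)\ge2^{-k}$ and $M(s)=K2^k$, so Lemma 4 applies. The gap $\gamma=I_s^*-I_s(j)$ is a nonnegative integer multiple of $2^{1-k}$. Using Lemma 4 and then (3),
$$\gamma\le2^{k-1}\gamma^2\le\frac{10^4\mu(s)\Lambda}{2K}\le\frac\epsilon4\,I_s^*.$$
Thus $I_s^*\le(1+\epsilon)I_s(j)$. In particular $x_j$ is relevant, and the argument continues at the sons. $\square$

**Proof (of Theorem 1)** Take $\Lambda=\ln(6|\mathcal R^*|/\delta)=O(h+\ln\frac n\delta)$. The sample is $\Lambda$-typical for $\mathcal R^*$ with probability at least $1-\delta$. For $C$ large enough, the $\epsilon$ of Lemma 5 is at most $2^{-(L-\lambda)-3}h^{-2}\le1$. So $T$ is $\epsilon$-greedy, represents $f$, and has height $h$. Part 2 follows from Lemma 2 with $q=\lceil L-\lambda\rceil+2$.

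In a read-once DNF $g$, an attribute in a term of length $k$ has influence $2\Pr[g=0]/(2^k-1)$. Distinct positive influences thus differ by a factor greater than 2, so $T$ is 0-greedy. By [6, Lemma 2], a tree that always splits a read-once DNF on a most influential attribute has minimal size. This proves part 1. $\square$

## 5 Suboptimality of Approximate Purity Gain

We start from a symmetric function and break its symmetry on a rare event. This event determines which order of tests is economical, but its effect on the purity gains is smaller than the sampling fluctuations.

### 5.1 The Threshold Function

Let $1\le\ell\le t-2$ and $r\ge1$. The attributes $x_1,\dots,x_t$ are the *top* attributes. The first $t-\ell$ of them are *heavy* and the other $\ell$ are *light*. The next $r$ attributes form the *tail*. Define $F_{t,\ell,r}(x)=1$ if and only if

- at most one top attribute is 0, or
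- exactly two top attributes are 0, at least one of the two is light, and the whole tail is 1.

A *spine node* is a restriction that fixes only top attributes, all to 1.

**Lemma 6** *Let $f=F_{t,\ell,r}$.*

1. *$f$ is an LTF of height $t+r$, and $\mathrm{opt}(f)\le t^2+t\ell(\ell+r)$.*
2. *Let $s$ be a spine node with $H\ge2$ free heavy attributes, and let $x_j$ be free and not heavy. Then*
$$1+\mathrm{opt}(f_{s_0(j)})+\mathrm{opt}(f_{s_1(j)})-\mathrm{opt}(f_s)\ge\binom H2 .$$

**Proof** 1) Charge $2r+1$ for a heavy zero, $2r$ for a light zero and $2$ for a zero in the tail. Then $f=1$ exactly when the total charge is at most $4r+1$. So $f$ is an LTF. All its $t+r$ top and tail attributes are relevant.

The inner nodes of $\mathrm{Ord}(f)$ with at most one top zero have depth less than $t$, and there are at most $t^2$ of them. Every other inner node has two top zeros, at least one of them light, and no further zero. It is determined by this pair and by its depth. There are at most $t\ell$ pairs and at most $\ell+r$ depths.

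2) Apply (4) to $f_s$, with $\psi$ the indicator of $(0,1)$. Take free heavy attributes $x_{i'}$ and $x_i$ with $i'<i$. Let $a$ set $x_{i'}$ to 0 and all other free attributes preceding $x_i$ to 1. Setting also $x_i=0$ makes the function zero, so $G_a(i)\le1$.

On the other hand, the function is nonconstant after $a$ and either value of $x_j$. Indeed, completing with ones gives 1, while $x_i=0$ gives 0. So $G_a(j)=2$. Each of the $\binom H2$ pairs thus yields a different term of (4) that is at least 1. $\square$

### 5.2 The Order of Splits Along the Spine

**Proof (of Theorem 2)** Let $f=F_{t,\ell,r}$ with
$$r=\lceil L+11\log h\rceil,\qquad t=h-r,\qquad\ell=\lfloor\sqrt t\rfloor.$$
The bounds on $L$ give $t\ge20\log h$, $t\ge(h-L)/2$ and $r\le13L$. All asymptotic notation refers to $h\to\infty$ and is uniform in $L$ and $n$.

For $1\le i\le t$, let $P_i$ be the number of examples whose only top zero is $x_i$. Let $P_0$ be the number with no top zero. Each of these has mean $D=m2^{-t}=K2^r$. Put $\Delta=\sqrt D/h^3\ge1$. Sort the top attributes by increasing $P_i$, breaking ties at random.

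*Step 1: three likely events.* Each of the following has probability $1-o(1)$.

**(a)** *The sample is $2h$-typical for $\mathcal R^*$.* This holds because $|\mathcal R^*|\le3\cdot6^h$ and $6<e^2$. Since $K\ge h^3$, Lemma 5 then shows that $T$ represents $f$. Also $P_i=(1+o(1))D$ for all $i$.

**(b)** *$|P_i-P_j|>\Delta$ for all $1\le i<j\le t$.* Given $P_i+P_j=\sigma$, the count $P_i$ is binomial with parameters $\sigma$ and $\frac12$. Each of its values has probability at most $\sigma^{-1/2}$. So the probability that $\sigma\ge D$ and $|P_i-P_j|\le\Delta$ is at most $(\Delta+1)/\sqrt D\le2h^{-3}$. Sum over the pairs, and note that $\sigma\ge D$ under (a).

**(c)** *At least $\ell/4$ of the first $\lfloor t/2\rfloor$ attributes in the sorted order are light.* The counts $P_1,\dots,P_t$ are exchangeable, so the order is uniformly random. The number in question is hypergeometric, with mean at least $\ell/3$ and variance at most $\ell$. Since $\ell\to\infty$, Chebyshev's inequality proves the claim.

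From now on assume (a), (b) and (c).

*Step 2: the algorithm follows the sorted order.* Let $s$ be a spine node of depth at most $t/2$, and let $M=M(s)\ge D2^{t/2}$. We claim that at $s$ the algorithm chooses the free top attribute with the least $P_i$.

The number of examples at $s$ with at most one top zero is
$$Q=P_0+\sum_{x_i\text{ free, top}}P_i=\Theta(tD).$$
All of them are positive. Every other positive example agrees with one of at most $h^2/2$ assignments to the relevant attributes. By (a) there are at most $Kh^2$ such examples. Again by (a), every possible son of $s$ receives $\big(1+O(\sqrt{h/M})\big)M/2$ examples. Hence for a free top attribute $x_i$,
$$\tfrac M2\,\hat p(s_0(i))=P_i+O(\xi),\qquad\tfrac M2\,\hat p(s_1(i))=Q-P_i+O(\xi),\tag{6}$$
where
$$\xi=Kh^2+hD\sqrt{h/M}\ \le\ \sqrt D\,\Big(h^2\sqrt{K/2^r}+h^{3/2}2^{-t/4}\Big)\ \le\ 2\sqrt D\,h^{-7/2}=o(\Delta).$$

Now let $x_j$ be a tail or irrelevant attribute. Apply (a) to the restrictions that fix $x_j$ and all top attributes. This gives
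$$\tfrac M2\,\hat p(s_b(j))=(1+o(1))\,Q/2\qquad\text{for }b=0,1.\tag{7}$$

Every $P_i$ is $o(Q)$. By (b), (6) and (7), the two estimates of the free top attribute with the least $P_i$ strictly enclose those of every other free attribute. The claim follows from Lemma 3. Thus the all-ones path of $T$ begins by testing the first $\lfloor t/2\rfloor$ attributes of the sorted order.

*Step 3: the cost.* For an inner node $s$ of $T$ with sons $s_0,s_1$, let
$$e(s)=1+\mathrm{opt}(f_{s_0})+\mathrm{opt}(f_{s_1})-\mathrm{opt}(f_s)\ge0.$$
Since $T$ represents $f$, the sum of all $e(s)$ telescopes to $|T|-\mathrm{opt}(f)$.

By (c) and Step 2, at least $\ell/4$ spine nodes of depth at most $t/2$ test a light attribute. Each of them has at least $t/2-\ell\ge t/3$ free heavy attributes. The two parts of Lemma 6 give
$$\frac{|T|-\mathrm{opt}(f)}{\mathrm{opt}(f)}=\Omega\Big(\frac{\ell t^2}{t^2+t\ell(\ell+r)}\Big)=\Omega\Big(\min\Big\{\sqrt t,\frac tr\Big\}\Big).$$
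Here $t/r\ge(h-L)/(26L)$. If $L\le h/2$ then $\sqrt t\ge\sqrt h/2$, and otherwise $\sqrt t\ge1\ge(h-L)/L$. The theorem follows. $\square$

Two simple remedies fail on this example. Pruning introduces errors, because $f$ is nonconstant at every inner node of $T$. Removing duplicate examples has no effect when $n\ge5h$, because with high probability there are none.

## 6 Learning a Tree of Minimal Size

**Proof (of Theorem 3)** *Upper bound.* For $0\le d<h$ let
$$\Lambda_d=\ln\big(6\cdot2^{d+1}(2n+1)^{d+1}/\delta\big)=O\big(2^d\ln\tfrac n\delta\big).$$
With probability at least $1-\delta$, for every $d$ the sample is $\Lambda_d$-typical for the restrictions of at most $d+1$ attributes.

Let $s$ be a nonconstant node of depth $d$ that fixes only relevant attributes. For large $C$ we have $\mu(s)M(s)\ge m2^{-h}\ge100\Lambda_d$. Lemma 4 then bounds the gap in influence by $100\sqrt{2^d\Lambda_d/m}<2^{1-h+d}$. The gap is an integer multiple of $2^{1-h+d}$, so it is zero. Arguing from the root down, $T$ is 0-greedy, and Lemma 2 shows that it is minimal.

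*Lower bound.* Let $f=F_{3,1,r}$ with $r=h-3$. If $m\le h$, then $T$ has fewer than $h$ inner nodes and cannot represent $f$. So assume $m>h$.

Let $B$ be the event that, at the root, the two estimates $\hat p$ of $x_3$ strictly enclose those of $x_1$ and $x_2$. On $B$, Lemma 3 shows that the root tests an attribute that is not heavy. By Lemma 6, $T$ is then not a minimal tree representing $f$. We bound $\Pr[B]$ by a standard change of measure.

Let $\tau=2^{-r}+33/\sqrt m$, which is at most $\frac13$ for large $h$. Define a distribution $\nu$ by its density relative to the uniform distribution: $1-3\tau$ on $\{x_1=x_2\ne x_3\}$ and $1+\tau$ elsewhere. Under $\nu$ each of $x_1,x_2,x_3$ is unbiased.

Given either value of $x_3$, the majority of these three attributes differs from it with probability $(1-3\tau)/4$. For $x_1$ and $x_2$ the corresponding probability is $(1+\tau)/4$. The function $f$ is at least this majority, and differs from it only when the whole tail is 1. That event is independent of the top attributes and has probability $2^{-r}$. So under $\nu$, the two conditional means of $f$ given $x_3$ enclose those given $x_1$ or $x_2$, with a margin of at least $\tau-2^{-r}=33/\sqrt m$ on both sides.

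Consider the twelve events $\{x_i=b\}$ and $\{x_i=b,\ f=1\}$ with $i\le3$. By Hoeffding's inequality, with probability at least $\frac12$ under $\nu^m$, all their frequencies are within $2/\sqrt m$ of their means. The six estimates $\hat p$ then err by at most $16/\sqrt m$. Hence $\nu^m(B)\ge\frac12$.

The second moment of the density of $\nu$ is $1+3\tau^2$. By the Cauchy–Schwarz inequality, $\nu^m(B)^2\le\Pr[B]\,(1+3\tau^2)^m$. Since $3m\tau^2\le384m/4^h+6\cdot33^2$, we obtain $\Pr[B]\ge c\,e^{-384m/4^h}$. $\square$

In particular, for $h\ge h_0$ and $\delta\le\min\{c^2,1/n\}$, the worst-case number of examples needed for a minimal tree is $\Theta(4^h\ln\frac1\delta)$.

## 7 Learning from Few Examples

When $m$ is small, the deep nodes of $T$ may test arbitrary attributes. We count separately the nodes that have enough examples of both labels. For these a weak condition on the splits is sufficient.

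**Lemma 7** *Let $f$ be an LTF or a read-once DNF. Let $S$ be a set of inner nodes of $T$, closed under taking ancestors, all of depth less than $\kappa$. Suppose each $s\in S$ tests an attribute $x_j$ with $I_s(j)\ge\mu(s)/\beta>0$. Then $|S|\le2(1+\beta)\kappa\cdot\mathrm{opt}(f)$.*

**Proof** See Appendix B.

**Proof (of Theorem 4)** Let $\kappa=\lceil\log m\rceil$ and $\Lambda=\ln(12(2n+1)^\kappa/\delta)=O(\kappa\log\frac n\delta)$. With probability at least $1-\delta/2$, the sample is $\Lambda$-typical for all restrictions of at most $\kappa$ attributes. Assume that it is.

*Height.* A node of depth $\kappa$ receives $O(\Lambda)$ examples, and every son receives fewer examples than its parent. So the height is at most $\kappa+O(\Lambda)=O(\Lambda)$.

*Size.* Since $|T|<m$, we may assume $\mathrm{opt}(f)<m$. Then (3) gives $I_s^*\ge2\mu(s)/\kappa$. Let $S$ be the set of nodes of $T$ with $\mu(s)M(s)\ge10^4\Lambda\kappa^2$. These nodes have depth less than $\kappa$. The quantity $\mu(s)M(s)$ is the smaller of the expected numbers of positive and negative examples at $s$, so $S$ is closed under taking ancestors. By Lemma 4, each $s\in S$ tests an attribute of influence at least $\mu(s)/\kappa$. Lemma 7 gives $|S|=O(\kappa^2)\,\mathrm{opt}(f)$.

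Deleting $S$ leaves $|S|+1$ subtrees. The root of each has depth at most $\kappa$, and for one of the two labels it receives only $O(\Lambda\kappa^2)$ examples. Every inner node of the subtree lies on the path of one of these examples. So the subtree has $O(\Lambda^2\kappa^2)$ inner nodes. In total $|T|=O(\Lambda^2\kappa^4)\,\mathrm{opt}(f)$, as required.

*Error.* We use Occam's razor [3]. There are at most $(n+2)^{2k+1}$ trees with $k$ inner nodes. A fixed tree with error $\eta$ is consistent with the sample with probability at most $e^{-\eta m}$. Allow failure probability $\delta2^{-k-2}$ for each $k\ge0$. Then with probability at least $1-\delta/2$, every consistent tree with $k$ inner nodes has error $O\big((k+1)\log\frac n\delta\big)/m$. Since $T$ is consistent, the error bound follows from the size bound. $\square$

## 8 Directions for Future Research

1. **The start of the trade-off.** For $10\log h\le L\le\sqrt h$ we only know that the worst-case ratio lies between $\Omega(\sqrt h)$ and $O(h/L)$. Can it exceed order $\sqrt h$?
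2. **Logarithmic factors.** We have not optimized the powers in Theorem 4. Theorem 2 shows that its size bound must contain a factor of at least $\Omega(\sqrt{\log m})$ when $n=\Theta(\log m)$.
3. **Noise.** Our examples are noise-free. It would be interesting to find the corresponding trade-off for the noise-tolerant algorithm of [6] and for pruning methods.

## A Proof of Lemma 4

Write $\mu=\mu(s)$ and $M=M(s)$. Each label has expected count at least $100\Lambda$ at $s$. By typicality both labels occur, so $s$ is split.

Let $u$ be a possible son of $s$. We show that
$$|\hat p(u)-p(u)|\le\alpha:=20\sqrt{\mu\Lambda/M}.$$
This statement is symmetric in the two labels, so assume $p(s)=\mu$. Then $p(u)\le2\mu$. Let $X$ count the positive examples at $u$, and let $Y$ count all examples at $u$. We have $\mathbb EX=p(u)M/2\le\mu M$ and $\mathbb EY=M/2$. Typicality and $\Lambda\le\mu M/100$ give
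$$|X-\mathbb EX|\le2\sqrt{\Lambda\mu M},\qquad|Y-\mathbb EY|\le2\sqrt{\Lambda M}\le M/4.$$
In particular $Y\ge M/4>0$, so every free attribute is available for the split. Moreover
$$\Big|\frac XY-p(u)\Big|\le\frac{|X-\mathbb EX|+p(u)\,|Y-\mathbb EY|}{Y}\le\frac4M\Big(2\sqrt{\Lambda\mu M}+4\mu\sqrt{\Lambda M}\Big)\le\alpha,$$
where the last step uses $\mu\le\frac12$.

Suppose $I_s^*-I_s(j)>4\alpha$. By (1), the two estimates of a most influential attribute then strictly enclose those of $x_j$. By Lemma 3, $x_j$ is not chosen. $\square$

## B Proof of Lemma 7

**Linear threshold functions.** Call $s\in S$ a *record* if the index $j$ that it tests exceeds all indices tested above it. The root is a record. Assign each node of $S$ to its nearest record ancestor, which may be the node itself.

Fix a record $s$ testing $x_j$. Let $A(s)$ be the set of $a\in\{0,1\}^{j-1}$ consistent with $s$. Let $N(s)$ be the number of these for which $f_a$ is nonconstant. Then $I_s(j)\le N(s)/|A(s)|$.

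Let $y$ be a label that has probability $\mu(s)$ at $s$. The number of $a\in A(s)$ with $f_a\equiv y$ is at most $\mu(s)|A(s)|\le\beta N(s)$. So $f_a$ takes the value $y$ for at most $(1+\beta)N(s)$ members of $A(s)$.

A node assigned to $s$ is nonconstant and fixes only attributes among $x_1,\dots,x_j$. It is therefore consistent with some $(a,b)\in\{0,1\}^j$ such that $a\in A(s)$ and $f_a$ takes the value $y$. The assigned nodes consistent with a given $(a,b)$ lie on one path, so there are at most $\kappa$ of them. Hence at most $2(1+\beta)\kappa N(s)$ nodes are assigned to $s$.

Two records testing the same $x_j$ do not lie on a common path, so their sets $A(s)$ are disjoint. Their numbers $N(s)$ thus add up to at most the number of inner nodes of $\mathrm{Ord}(f)$ at depth $j-1$. Summing over $j$ and using Lemma 1 proves the bound.

**Read-once DNF.** Let $\Pi(s)$ be the product, over the terms not falsified by $s$, of their numbers of free attributes. Then $\Pi(s)\le1$ if $f_s$ is constant, and $\Pi(s)\ge1$ if it is not.

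A split on an influential attribute, in a term with $k$ free attributes, divides $\Pi(s)$ into $\Pi(s)/k$ and $(k-1)\Pi(s)/k$. Any other split copies $\Pi(s)$ to both sons. So every tree representing $f$ has at least $\Pi(\text{root})$ leaves, and $\Pi(\text{root})\le\mathrm{opt}(f)+1$.

All nodes of $S$ are nonconstant and split on influential attributes. Hence $S$ has at most $\Pi(\text{root})$ nodes at each depth, and $|S|\le2\kappa\cdot\mathrm{opt}(f)$. $\square$
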